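\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{{\bf W}}
\newcommand{\HH}{{\bf H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cas}{cas}

\begin{document}
\title{Invariant $\beta$-Wishart ensembles, cutoff for the eigenvectors and optimal Poincar\'e inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the invariant $\beta$-Wishart model of Allez, Bouchaud, Majumdar and Vivo, the eigenvectors move only during a fraction $p$ of the time. We ask how long they take to become Haar distributed under the reversible diffusion defined by the averaged generator, for real ($\beta=p$) and complex ($\beta=2p$) matrices. If the eigenvalues start at equilibrium, $N/M\to q\in(0,1]$ and $\beta N/\log N\to\infty$, we prove a total variation cutoff at time $\log N$. For every $N$ and every $p\in(0,1]$, including the crossover regime $\beta=2c/M$, the spectral gap is exactly $1$. This follows from a gap identity that holds for a class of rotation rates in an arbitrary reversible environment. The identity also shows that a Poincar\'e inequality for exchangeable eigenvalues with a positive continuous density passes to the Haar conjugated matrix, with the same constant and with derivatives taken only in directions that commute with the matrix.
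\end{abstract}

\section{Introduction}

The classical ensembles of random matrices are equilibrium laws of simple matrix diffusions. For Wishart matrices ${\bf X}^\dagger{\bf X}$, with ${\bf X}$ of size $M\times N$, the diffusion is obtained by letting the entries of ${\bf X}$ perform Ornstein-Uhlenbeck motions \cite{Bru}. It has two main features:
\begin{enumerate}
\item The eigenvalues form an autonomous Coulomb gas, with Dyson index $\beta=1$ (real case) or $\beta=2$ (complex case).
\item Given the eigenvalues, each pair of eigenvectors rotates at random in its own plane, at a rate proportional to $(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)^2$. These rotations drive the eigenvectors towards Haar measure.
\end{enumerate}

Following the Gaussian construction of \cite{ABG,AG}, Allez, Bouchaud, Majumdar and Vivo \cite{ABMV} reached all $\beta\in(0,2]$ by running this diffusion only a fraction $p$ of the time. During the remaining time the eigenvectors are frozen and the eigenvalues move independently. Their crossover between the Mar\v cenko-Pastur and Gamma laws appears when $p$ is of order $1/M$. Haar distributed eigenvectors are what distinguishes this model from the tridiagonal one \cite{DE}, yet for small $p$ the eigenvectors are almost never allowed to move. How long does one have to wait for the ensemble to become invariant?

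The relaxation of the eigenvalues alone has been much studied: see \cite{CL} for optimal Poincar\'e inequalities and \cite{BCL,CA} for cutoff. At $p=1$ the whole matrix is accessible, being an image of a Gaussian process. For $p<1$ this description is lost, and the generator no longer preserves polynomials in the entries. Allez and Guionnet \cite{AG} described the eigenvectors of the Gaussian model up to the first collision of eigenvalues, and showed that the two colliding eigenvectors become uniform in their plane. We know of no earlier relaxation or mixing estimate for these eigenvectors when $p<1$.

More is known for rates that do not change with time. Cutoff holds for Brownian motion on the classical compact groups and symmetric spaces \cite{Mel}, and there is a general criterion under non-negative curvature \cite{Sal}. The spectral gap of the interchange process is that of a single particle \cite{CLR}, and analogues for the unitary group are studied in \cite{AP}. For energy exchange models, which describe one row of the rotation matrix, one particle determines the gap in segment-like geometries but not in general \cite{CQS}. In the present model the rates are inhomogeneous, singular and moving, and their motion cannot be ignored: with the eigenvalues frozen at any given position, the gap is proportional to $p$.

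We obtain three results. First, the spectral gap of the whole matrix diffusion equals $1$ for every $N$ and every $p\in(0,1]$ (Theorem \ref{thm:gap}). It comes from a one-particle identity, valid in any reversible environment for rates of ``interval type'' (Theorem \ref{thm:identity}). Second, the corresponding inequality survives at $p=0$, and does so for every exchangeable eigenvalue law with a positive continuous density and a Poincar\'e inequality (Theorem \ref{thm:commuting}). Third, and this is our main result, eigenvectors started from a fixed basis mix abruptly at time $\log N$ (Theorem \ref{thm:cutoff}). Here we assume that the eigenvalues start at equilibrium, that $N/M\to q\in(0,1]$ and that $\beta N/\log N\to\infty$. This covers every fixed $\beta$, and stops a logarithmic factor short of the crossover regime. Throughout, we work with the reversible diffusion defined by the averaged generator. We do not study the convergence of the switched process towards it.

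Section \ref{sec:model} defines the diffusion and recalls the representation theory we need. Section \ref{sec:gap} treats the spectral gap and section \ref{sec:cutoff} the cutoff. Open questions are collected in section \ref{sec:concl}, and two technical points are proved in the appendices.

\section{Invariant $\beta$-Wishart diffusions}\label{sec:model}

\subsection{Rotations of the eigenvectors}

Let $N\ge2$. In the real case put $\kappa=1$ and $G=SO(N)$, and in the complex case put $\kappa=2$ and $G=U(N)$. Let $T$ be the diagonal subgroup of $G$. A self-adjoint matrix $\W=\sum_i\lambda_iu_iu_i^\dagger$ with $\lambda_1<\dots<\lambda_N$ is described by $\lambda$ and by the flag $U=(u_1,\dots,u_N)\in\F=G/T$. We write $dU$ for the invariant probability on $\F$.

For $I\subset[N]=\{1,\dots,N\}$, let $G_I$ be the copy of $SO(|I|)$ or $U(|I|)$ acting on the coordinates in $I$. In terms of matrix units, its Casimir operator is
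\[
C_I=-\frac12\sum_{i<j\in I}(e_{ij}-e_{ji})^2\quad(\kappa=1),\qquad
C_I=\frac12\sum_{i,j\in I}e_{ij}e_{ji}\quad(\kappa=2).
\]
It acts in every representation of $G$, and on $L^2(\F)$ through right multiplication. On $T$-invariant vectors, $C_I=\sum_{i<j\in I}K_{ij}$ with $K_{ij}=C_{\{i,j\}}$. The operator $-K_{ij}$ generates a Brownian rotation of the pair $(u_i,u_j)$. For $\phi_i=u_i^\dagger\HH u_i$, with $\HH$ fixed, one has
\begin{equation}\label{Kphi}
K_{ij}\phi_i=\phi_i-\phi_j,\qquad K_{ij}\phi_l=0\quad(l\ne i,j).
\end{equation}

We use the following standard facts \cite{GW}. To a highest weight $\mu$ we attach the Young diagram with rows $|\mu_i|$ in the real case. In the complex case we attach two diagrams, formed by the positive and by the negative entries. Write $|\mu|=\sum|\mu_i|$ and $\|\mu\|^2=\sum\mu_i^2$.
\begin{itemize}
\item The irreducible representation $V_\mu$ is contained in the traceless tensors with $|\mu|$ legs whose Young symmetry is given by the diagrams. In the complex case there are two types of legs, $\C^N$ and its conjugate, one for each diagram. In particular $\dim V_\mu\le N^{|\mu|}$.
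\item The diagrams of any $G_I$-constituent of $V_\mu$ are contained in those of $\mu$.
\item On a $G_I$-representation of highest weight $\sigma$, the operator $C_I$ equals
\begin{equation}\label{cas}
\cas(\sigma)=\frac12\|\sigma\|^2+\frac12\sum_{\alpha>0}|\langle\alpha,\sigma\rangle|.
\end{equation}
The positive roots are $e_i\pm e_j$ (and $e_i$ if $|I|$ is odd) in the real case, and $e_i-e_j$ in the complex case, with $i<j$.
\item $L^2(\F)=\bigoplus_\mu\mathcal H_\mu$ with $\mathcal H_\mu\simeq V_\mu^*\otimes V_\mu^T$, and the $K_{ij}$ act on the second factor. We call $\mu$ \emph{admissible} if $\mu\ne0$ and $V_\mu^T\ne0$. In the complex case this forces $\sum\mu_i=0$.
\end{itemize}
In the real case, and in the complex case when $\sum\sigma_i=0$, we have
\begin{equation}\label{caslow}
\cas(\sigma)\ge|I|\,|\sigma|/4.
\end{equation}
In the real case, apply Chebyshev's sum inequality to $2\cas(\sigma)\ge\sum_i|\sigma_i|(|I|+1-2i)$. In the complex case, use $\sum_j|\sigma_i-\sigma_j|\ge|I||\sigma_i|$.

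\subsection{The averaged process}\label{sec:process}

Fix $M\ge N$, $\delta\ge0$ and $p\in(0,1]$. In each short time slice, the process of \cite{ABMV} follows with probability $p$ the Wishart equation
\[
d\W=(\kappa M\,{\bf I}-\W)\,dt+\sqrt\W\,d{\bf B}+d{\bf B}^\dagger\sqrt\W .
\]
Otherwise the eigenvectors stay fixed and $d\lambda_i=(\delta-\lambda_i)dt+2\sqrt{\lambda_i}\,db_i$. Put $\beta=\kappa p$ and $\theta=\beta M+(1-p)\delta$. In the coordinates $(\lambda,U)$, the average of the two generators is $\mathcal L=L-A(\lambda)$, where
\begin{align}
L&=\sum_i\Big[2\lambda_i\partial_i^2+\Big(\theta-\lambda_i+\beta\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)\partial_i\Big],\\
A(\lambda)&=\sum_{i<j}r_{ij}K_{ij},\qquad r_{ij}=\beta\,\varphi(\lambda_i,\lambda_j),\qquad\varphi(x,y)=\frac{x+y}{(x-y)^2}.\label{rates}
\end{align}
The invariant $\beta$-Wishart ensemble is $\pi=\nu\otimes dU$, where
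\[
\nu(d\lambda)\propto\prod_i\lambda_i^{\frac{\theta-\beta(N-1)}2-1}e^{-\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i)^\beta\,d\lambda
\]
on $\Omega=\{0<\lambda_1<\dots<\lambda_N\}$. Let $\E_0(h)=2\int\sum_i\lambda_i|\partial_ih|^2d\nu$, defined for all $h\in L^2(\nu)\cap H^1_{\rm loc}(\Omega)$ for which it is finite. Our diffusion is the Markov semigroup $P_t$ of the form sum
\begin{equation}\label{form}
\E(F)=\int\E_0(F(\cdot,U))\,dU+\int\langle F,A(\lambda)F\rangle_{L^2(\F)}\,d\nu .
\end{equation}
If $F$ is a real $C^1$ function of the matrix, with gradient $\nabla F$ for the trace scalar product, then
\begin{equation}\label{angular}
\langle F,K_{ij}F\rangle_{L^2(\F)}=\frac2\kappa(\lambda_i-\lambda_j)^2\int|u_i^\dagger\nabla F\,u_j|^2dU .
\end{equation}
Hence $\E(F)=\int\Gamma(F)\,d\pi$ with
\begin{equation}\label{Gamma}
\Gamma(F)=2p\Tr(\nabla F\,\W\,\nabla F)+2(1-p)\sum_i\lambda_i(u_i^\dagger\nabla F\,u_i)^2 .
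\end{equation}
Polynomials in the entries of $\W$ lie in the domain of the generator of $P_t$, which acts on them as $\mathcal L$ (appendix \ref{app:green}).

Trotter's formula holds for any densely defined form sum of two non-negative self-adjoint operators \cite{Kato}. Thus, strongly in $L^2(\pi)$,
\begin{equation}\label{trotter}
P_t=\lim_{m\to\infty}\big(e^{-tA/m}e^{tL/m}\big)^m .
\end{equation}
The right-hand side describes a \emph{splitting scheme} in which the flag and the eigenvalues move in turn. Start it from $\lambda\sim\nu$ and a fixed flag $U_0$. Its law after $m$ steps has first marginal $\nu$. For $F\in L^2(\nu)\otimes\mathcal H_\mu$, the mean of $F$ under this law converges to $\int P_tF(\lambda,U_0)\,d\nu$. These laws therefore converge weakly. Their limit $\pi_t$ is the law of the diffusion at time $t$, started from $\nu\otimes\delta_{U_0}$.

\section{Spectral gap for all values of $\beta$}\label{sec:gap}

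\subsection{Resampling of consecutive eigenvectors}

We say that rates $r_{ij}$ are of \emph{interval type} if $r_{ij}=\sum_{I\ni i,j}w_I$ with $w_I\ge0$, the sum being over the intervals $I\subset[N]$ with $|I|\ge2$. In that case $A=\sum_Iw_IC_I$.

The rates \eqref{rates} are of interval type. Indeed, take
\[
w_{[i,j]}=r_{ij}-r_{i-1,j}-r_{i,j+1}+r_{i-1,j+1},
\]
where a rate with an index outside $[N]$ is zero. The sum telescopes to $r_{ij}$. The weights are non-negative because, for $0<x<y$,
\[
\partial_x\varphi=\frac{x+3y}{(y-x)^3},\qquad-\partial_y\varphi=\frac{3x+y}{(y-x)^3},\qquad-\partial_x\partial_y\varphi=\frac{6(x+y)}{(y-x)^4}.
\]
Note also that $w_{[N]}=r_{1N}>0$.

Let $E_I$ be the orthogonal projection of $L^2(\F)$ which averages over $G_I$. It resamples the vectors $u_i$, $i\in I$, inside their span.

\begin{lemma}\label{lem:casimir}
On $L^2(\F)$ one has $C_I\ge|I|(1-E_I)$. The eigenspace of $C_{[N]}$ for the eigenvalue $N$ is spanned by the functions $u_i^\dagger\HH u_i$ with $\Tr\HH=0$.
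\end{lemma}

\begin{proof}
Only $G_I$-representations with a vector fixed by $T\cap G_I$ contribute. Let $\sigma\ne0$ be the highest weight of one of them.

In the real case, if $|\sigma_1|=1$, the representation lies in an exterior power $\Lambda^j\C^{|I|}$ with $0<j<|I|$. That space has no fixed vector. So $|\sigma_1|\ge2$, and \eqref{cas} gives $\cas(\sigma)\ge|I|$, with equality only for the diagram $(2)$.

In the complex case $\sum\sigma_i=0$. Hence $\|\sigma\|^2\ge2$ and $\sum_{i<j}(\sigma_i-\sigma_j)\ge2(|I|-1)$. Again $\cas(\sigma)\ge|I|$, with equality only for $(1,0,\dots,0,-1)$.

In both cases equality corresponds to the representation on traceless self-adjoint matrices, whose $T$-fixed vectors are the diagonal ones.
\end{proof}

We now compare $E_I$ with the projection $\bar E_I$ of $\R^N$ which replaces the coordinates in $I$ by their mean. Put $E_j=E_{\{j,j+1\}}$ and $\Pi_j=1-E_j$. For $f\in\mathcal H_\mu$ and $g\in\R^N$, write
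\[
f\prec g\qquad\text{if}\qquad\|\Pi_jf\|\le g_{j+1}-g_j\quad\text{for all }j<N .
\]
The pairs $(f,g)$ with $f\prec g$ form a closed convex cone. The next proof uses the angle between the invariant subspaces of neighbouring subgroups, an idea that Kassabov \cite{Kas} applied to the gaps of walks with fixed rates.

\begin{lemma}\label{lem:dom}
If $f\prec g$ and $I$ is an interval, then $E_If\prec\bar E_Ig$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{angle}
\|E_jE_{j+1}-E_{\{j,j+1,j+2\}}\|\le1/2 .
\end{equation}
Condition on all the lines except $u_j,u_{j+1},u_{j+2}$. Then $E_j$ and $E_{j+1}$ are the conditional expectations given $u_{j+2}$ and $u_j$. We therefore need the norm, on functions of mean zero on the projective plane, of the operator that averages over orthogonal lines. This operator is a scalar on each space of spherical harmonics, and the $m$-th space contains a polynomial of degree $m$ in $y=|\langle e_1,u\rangle|^2$. The operator sends $y^m$ to $\mathbb E[\zeta^m](1-y)^m$, where $\zeta$ has the law Beta$(\kappa/2,\kappa/2)$. Its eigenvalues are thus $(-1)^m\mathbb E\zeta^m$, of modulus at most $1/2$ for $m\ge1$. This proves \eqref{angle}.

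Let $l=j\pm1$. By Jordan's lemma on two projections, $\mathcal H_\mu$ is an orthogonal sum of a subspace on which $E_j$ and $E_l$ commute, and of planes on which they project onto two distinct lines. By \eqref{angle}, the cosine of the angle between these lines is at most $1/2$. On such a plane $\|\Pi_l\Pi_j\|\le1/2$ as well, and $\Pi_lE_j=\Pi_l-(\Pi_l\Pi_j)\Pi_j$. On the commuting part, $\Pi_lE_j=E_j\Pi_l$. Altogether $\Pi_lE_j=X\Pi_l+Y\Pi_j$ with $\|X\|\le1$ and $\|Y\|\le1/2$, so
\[
\|\Pi_{j\pm1}E_jf\|\le\|\Pi_{j\pm1}f\|+\tfrac12\|\Pi_jf\| .
\]
Moreover $\Pi_jE_j=0$, and $\|\Pi_lE_jf\|\le\|\Pi_lf\|$ for $|l-j|\ge2$, since the two operators then commute.

On the other side, averaging $g_j$ and $g_{j+1}$ removes the $j$-th increment of $g$ and adds half of it to each neighbouring increment. This proves the lemma for $|I|=2$. For a general interval, apply the projections of the adjacent pairs in $I$ cyclically. The products converge to $E_I$ and to $\bar E_I$.
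\end{proof}

\subsection{Reduction to one particle}

In this subsection $(\Omega,\nu)$ is any probability space, and $\E_0$ is the Dirichlet form of any strongly continuous symmetric Markov semigroup on it. The rates $r_{ij}\ge0$ are measurable functions on $\Omega$. We assume that the functions $h$ with $\E_0(h)+\int|h|^2\sum r_{ij}\,d\nu<\infty$ are dense in $L^2(\nu)$, and we define $\E$ by \eqref{form}.

A single particle jumping on $[N]$ in this environment has the form
\[
\E_1(g)=\sum_i\E_0(g_i)+\int\sum_{i<j}r_{ij}(g_i-g_j)^2d\nu,\qquad g\in L^2(\nu;\R^N).
\]
This is the one-particle case of the eigenvector moment flow of \cite{BY}. Let $\gamma_0$ be the spectral gap of $\E_0$. Let $\gamma_1$ be the infimum of $\E_1(g)/\int|g|^2d\nu$ over the $g$ with $\sum_ig_i=0$.

\begin{theorem}\label{thm:identity}
If the rates are of interval type, then
\begin{equation}
\boxed{\ \inf_F\frac{\E(F)}{\Var_{\nu\otimes dU}(F)}=\min(\gamma_0,\gamma_1)\ }
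\end{equation}
\end{theorem}

\begin{proof}
Fix a traceless self-adjoint $\HH\ne0$ and put $F_g=\sum_ig_i\,u_i^\dagger\HH u_i$ for $\sum g_i=0$. Since the $u_i$ are exchangeable, $g\mapsto F_g$ is a multiple of an isometry. By \eqref{Kphi}, it carries $\E_1$ to $\E$ with the same factor. These functions, and those which do not depend on $U$, give the upper bound.

The form $\E$ is the direct sum of its restrictions to the spaces $L^2(\nu;\mathcal H_\mu)$, and $\mu=0$ contributes $\gamma_0$. Fix an admissible $\mu$. By Lemma \ref{lem:casimir}, $\E\ge\tilde\E$, where $\tilde\E$ is obtained by replacing $A$ with
\[
\tilde A=\sum_I|I|\,w_I\,(1-E_I).
\]
The jump part of $\E_1$ is exactly the form of $\bar A=\sum_I|I|\,w_I(1-\bar E_I)$.

We have $e^{-s(1-E_I)}=e^{-s}+(1-e^{-s})E_I$, and similarly for $\bar E_I$. By Lemma \ref{lem:dom} and the Lie product formula, the pair $(e^{-s\tilde A},e^{-s\bar A})$ preserves the relation $\prec$ at each point of $\Omega$. The semigroup of $\E_0$ also preserves the property ``$F\prec g$ almost everywhere'', by Jensen's inequality. By Trotter's formula, the same holds for the semigroups $\tilde P_t$ of $\tilde\E$ and $\bar P_t$ of $\E_1$.

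Given $F\in L^2(\nu;\mathcal H_\mu)$, define $g$ by $g_{j+1}-g_j=\|\Pi_jF\|$ and $\sum g_i=0$. Then $\tilde P_tF\prec\bar P_tg$. The groups $G_{\{j,j+1\}}$ generate $G$, so $\sum_j\|\Pi_jf\|$ is a norm on the finite-dimensional space $\mathcal H_\mu$. Hence, with constants independent of $t$ and $F$,
\[
\|\tilde P_tF\|\le C\|\bar P_tg\|\le C'e^{-\gamma_1t}\|F\| .
\]
The spectral theorem now gives $\tilde\E(F)\ge\gamma_1\|F\|^2$.
\end{proof}

\subsection{The gap of the $\beta$-Wishart diffusion}

We return to the model of section \ref{sec:process} and compute $\gamma_0$ and $\gamma_1$. Let $\bar\nu$ be the law of the unordered eigenvalues. To $g\in L^2(\nu;\R^N)$ we associate
\begin{equation}\label{unfold}
h(x)=g_i(x^\uparrow),
\end{equation}
where $x^\uparrow$ is the increasing rearrangement of $x$ and $i$ is the rank of $x_1$. This identifies $L^2(\nu;\R^N)$ with the functions in $L^2(\bar\nu)$ that are symmetric in $x_2,\dots,x_N$. Polynomials are dense in this space, because $\bar\nu$ has an exponential moment.

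These polynomials are spanned by the $x_1^mS(x)$ with $S$ symmetric. For such an $h$, both $\sum_ig_i$ and $F_g=S(\lambda)\Tr(\HH\W^m)$ are polynomials in $\W$. By appendix \ref{app:green}, $h$ is in the domain of the generator of $\E_1$, and its image is
\[
\sum_i\big[2x_i\partial_i^2+(\theta-x_i)\partial_i\big]h+\beta\sum_{i<j}(x_i+x_j)\Big[\frac{\partial_ih-\partial_jh}{x_i-x_j}-\frac{h-h\circ(ij)}{(x_i-x_j)^2}\Big].
\]
Expanding $h$ in powers of $x_i-x_j$ shows that the last bracket is a polynomial of degree at most $\deg h-2$. As usual for operators of Dunkl type \cite{BF}, the generator is therefore $-\sum x_i\partial_i$ plus terms that lower the degree. Since it is symmetric, its eigenspace for the eigenvalue $-m$ consists of the polynomials of degree $m$ orthogonal to those of lower degree, and these spaces are complete. For $m=1$ we find $x_1-\theta$ and $\sum_ix_i-N\theta$.

Thus $\gamma_0=\gamma_1=1$. Both eigenvalues are simple, with eigenfunctions $\sum_i\lambda_i-N\theta$ and $g_i=\lambda_i-\frac1N\sum_j\lambda_j$.

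\begin{theorem}\label{thm:gap}
Let $M\ge N\ge2$, $\delta\ge0$ and $0<p\le1$, in the real or complex case. For all real $F$ in the domain of $\E$,
\begin{equation}
\boxed{\ \Var_\pi(F)\le\E(F)\ }
\end{equation}
with equality if and only if $F=\Tr(\HH\W)+{\rm const}$ for a self-adjoint $\HH$.
\end{theorem}

\begin{proof}
The inequality is Theorem \ref{thm:identity}. For admissible $\mu$, we may keep the term $I=[N]$ exactly in the comparison of $\E$ with $\tilde\E$. This gives, on $L^2(\nu;\mathcal H_\mu)$,
\[
\E(F)\ge\|F\|^2+(\cas(\mu)-N)\int r_{1N}|F|^2d\pi .
\]
If equality holds, all components with $\cas(\mu)>N$ must vanish. By Lemma \ref{lem:casimir}, what remains is a function of $\lambda$ plus a sum of functions $F_g$ over an orthogonal basis of traceless matrices $\HH$. The two simple eigenfunctions found above give exactly the affine functions of $\W$.
\end{proof}

In particular, at equilibrium the correlation between any function of the eigenvectors at time $0$ and any such function at time $t$ is at most $e^{-t}$. This holds uniformly in the crossover parameter $c$.

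\subsection{A Poincar\'e inequality along commuting directions}

At $p=0$, only the derivatives in the directions $u_iu_i^\dagger$ remain in \eqref{Gamma}. They still control the variance, because a continuous function of $\W$ cannot depend on the choice of basis inside a degenerate eigenspace. This is not special to the Gamma law.

\begin{theorem}\label{thm:commuting}
Let $J\subset\R$ be an open interval and $\psi>0$ a continuous function on $J$. Let $\bar\nu$ be an exchangeable law with a positive continuous density on $J^N$. Suppose that $\Var_{\bar\nu}(h)\le C\int\sum_i\psi(x_i)(\partial_ih)^2d\bar\nu$ for all $h\in L^2(\bar\nu)\cap H^1_{\rm loc}(J^N)$. Let $\W$ have eigenvalues of law $\bar\nu$ and independent Haar eigenvectors, real or complex. Then every square integrable $C^1$ function $F$ on the self-adjoint matrices with spectrum in $J$ satisfies
\begin{equation}
\boxed{\ \Var F(\W)\le C\;\mathbb E\sum_i\psi(\lambda_i)\,\big(u_i^\dagger\nabla F(\W)\,u_i\big)^2\ }
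\end{equation}
\end{theorem}

\begin{proof}
Let $\nu$ be the ordered law and $\E_0(h)=\int\sum\psi(\lambda_i)(\partial_ih)^2d\nu$, again with its maximal domain. Take all rates to be zero except
\[
r_{j,j+1}=\frac{\eps}{(\lambda_{j+1}-\lambda_j)^2}\,\Big(1+\max_U\Tr(\nabla F)^2\Big)^{-1}.
\]
They are of interval type. By \eqref{angular}, they contribute at most $\eps$ to $\E(F)$.

Suppose that $\E_1(g)<\infty$ and $\sum g_i=0$, and define $h$ by \eqref{unfold}. Locally in $J^N$, the function $h$ is $H^1$ on each of the $N!$ chambers, up to the walls. The function $(g_j-g_{j+1})^2/(\lambda_{j+1}-\lambda_j)^2$ is locally integrable, so $g_j-g_{j+1}$ has zero trace on the wall $\lambda_j=\lambda_{j+1}$. The traces of $h$ therefore match across all walls, and $h\in H^1_{\rm loc}(J^N)$.

Now $h$ has mean zero, squared norm $\frac1N\int|g|^2d\nu$ and energy $\frac1N\sum\E_0(g_i)$. Hence $\gamma_1\ge1/C$ for every $\eps>0$. Extending functions on the chamber symmetrically gives $\gamma_0\ge1/C$ in the same way. Apply Theorem \ref{thm:identity} and let $\eps\to0$.
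\end{proof}

For independent eigenvalues, $C$ can be taken to be the one-dimensional Poincar\'e constant. The functions $\Tr h(\W)$ show that it is then optimal.

\section{Cutoff for large dimension}\label{sec:cutoff}

We now turn to $d_N(t)=\|\pi_t-\pi\|_{\rm TV}$. By invariance, it does not depend on the initial flag.

\begin{theorem}\label{thm:cutoff}
Consider the real or complex model with $\delta\ge0$ fixed and the eigenvalues started at equilibrium. Let $M\ge N\to\infty$ and $p=p_N\in(0,1]$, with $N/M\to q\in(0,1]$ and $\beta N/\log N\to\infty$. Then, for every $\eps\in(0,1)$,
\begin{equation}
\boxed{\ d_N\big((1-\eps)\log N\big)\to1,\qquad d_N\big((1+\eps)\log N\big)\to0\ }
\end{equation}
More precisely, $d_N(t_N)\to1$ whenever $\log N-t_N\to\infty$.
\end{theorem}

The spectral gap alone cannot give this, since the flag has of order $N^2$ degrees of freedom. We need to show that each representation relaxes at a rate proportional to the logarithm of its dimension, with the sharp constant. We first do so for frozen rates that are constant on blocks.

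\subsection{Block rates and short diagrams}

Fix an integer $k$ and a symmetric $k\times k$ matrix $R$ with positive entries. Split $[N]$ into the blocks $B_a=\{i:\frac{a-1}k<\frac iN\le\frac ak\}$, of sizes $m_a\sim N/k$. Put $r^0_{ij}=R_{ab}/N$ for $i\in B_a$ and $j\in B_b$. In any representation of $G$, define
\begin{equation}\label{A0}
A_0=\sum_{a<b}\frac{R_{ab}}N\big(C_{B_a\cup B_b}-C_{B_a}-C_{B_b}\big)+\sum_a\frac{R_{aa}}NC_{B_a}.
\end{equation}
Every term is non-negative, and $A_0=\sum_{i<j}r^0_{ij}K_{ij}$ on $T$-invariant vectors.

Let $\gamma>0$ be a lower bound, for all large $N$, on the gap of the random walk on $[N]$ with rates $r_{ij}^0$. Vectors of zero sum supported in $B_a$ are eigenvectors of this walk, so
\[
D_a:=\sum_bR_{ab}m_b/N\ge\gamma .
\]
Until the end of subsection \ref{sec:trace}, all constants depend only on $k$, $R$ and $\gamma$.

\begin{lemma}\label{lem:short}
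Let $\tau$ be any highest weight whose diagrams have all rows and columns of length at most $\ell$. Then, on $V_\tau$,
\[
A_0\ge|\tau|\big(\gamma/2-O(\ell/N)\big).
\]
\end{lemma}

\begin{proof}
Let $n=|\tau|$ and realize $V_\tau$ in tensors with $n$ legs. Expanding $C_I$ over the legs gives the familiar Schur-Weyl formula (compare \cite{Levy})
\begin{equation}\label{SW}
C_I=\frac{|I|+\kappa-2}2\,n_I+S_I-Z_I^*Z_I .
\end{equation}
Here $n_I$ counts the legs whose index lies in $I$. The operator $S_I$ is the sum of the transpositions of two such legs of the same type. The operator $Z_I$ lists the contractions of two legs over the indices in $I$, for all pairs of legs in the real case and all pairs of opposite types in the complex case. Both $n_I$ and $Z_I$ are additive in $I$, and $Z_{[N]}=0$ on $V_\tau$.

Let $v\in V_\tau$ be a unit vector. Decompose it orthogonally according to the set of legs with index in $I$. On each piece, $S_I$ is the sum of all the transpositions of the group permuting these legs (type by type). The projection onto the piece commutes with this group, so only subdiagrams of the diagrams of $\tau$ occur. The corresponding eigenvalues of $S_I$ are sums of contents of boxes, and each content has modulus at most $\ell-1$. Hence
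\[
\langle v,C_Iv\rangle=\tfrac12|I|\langle v,n_Iv\rangle-\|Z_Iv\|^2+O(n\ell).
\]

Put $z_a=Z_{B_a}v/m_a$ and $c_a=\langle v,C_{B_a}v\rangle/m_a\ge0$. Taking $I=B_a$ and then $I=B_a\cup B_b$ gives
\begin{align*}
\tfrac12\langle v,n_{B_a}v\rangle&=c_a+m_a\|z_a\|^2+O(n\ell/N),\\
\langle v,(C_{B_a\cup B_b}-C_{B_a}-C_{B_b})v\rangle&=m_bc_a+m_ac_b+m_am_b\|z_a-z_b\|^2+O(n\ell).
\end{align*}
Therefore
\[
\langle v,A_0v\rangle=\sum_aD_ac_a+\sum_{a<b}\frac{R_{ab}}Nm_am_b\|z_a-z_b\|^2+O(n\ell/N).
\]
The second sum is the Dirichlet form of the random walk, evaluated at the vector-valued function equal to $z_a$ on $B_a$. This function has zero sum, because $v$ is traceless. The two sums together are thus at least
\[
\gamma\sum_a\big(c_a+m_a\|z_a\|^2\big)=\gamma n/2+O(n\ell/N).\qedhere
\]
\end{proof}

\subsection{Long rows and columns}

Lemma \ref{lem:short} says nothing once a row or column has length of order $N$. Such rows and columns contribute little to the dimension, and we now show that they can be split off. Let $a_\mu$ be the smallest eigenvalue of $A_0$ on $V_\mu$. Since $A_0\ge(\min R)\,C_{[N]}/N$, equations \eqref{cas} and \eqref{caslow} give, for admissible $\mu$,
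\begin{equation}\label{crude}
|\mu|+\|\mu\|^2/N=O(a_\mu).
\end{equation}

\begin{lemma}\label{lem:dim}
As $N\to\infty$, uniformly over admissible $\mu$,
\[
\log\dim V_\mu\le\big(2/\gamma+o(1)\big)\,a_\mu\log N .
\]
\end{lemma}

\begin{proof}
Put $n=|\mu|$ and $\Lambda=\log N$. If $n\le N/\Lambda$, use Lemma \ref{lem:short} with $\ell=n$, together with $\dim V_\mu\le N^n$.

If $n>N^2/\Lambda^3$, note that the matrix coefficients of $V_\mu$ are polynomials of degree $n$ in $2N^2$ real variables. Hence
\[
\dim V_\mu\le\binom{2N^2+n}n\le\big(e(1+2\Lambda^3)\big)^n=N^{o(n)},
\]
and \eqref{crude} concludes. From now on, $N/\Lambda<n\le N^2/\Lambda^3$.

\medskip\noindent\emph{Step 1: cutting the diagrams.}
Let $n_s$ be the number of boxes $(i,j)$ with $i>s$ and $j>s$, counted over both diagrams in the complex case. Consider the values $s=2^l\lceil n\Lambda/N\rceil$ for $0\le l<\lfloor\log_2\Lambda\rfloor$. The differences $n_s-n_{2s}$ add up to at most $n$, so one of these values satisfies
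\begin{equation}\label{cut}
\Delta:=n_s-n_{2s}=o(n),\qquad n\Lambda/N\le s\le n\Lambda^2/N\le N/\Lambda .
\end{equation}
Let $\eta$ be the dominant weight obtained from $\mu$ by keeping only the first $s$ rows and the first $s$ columns of each diagram, with the signs of the entries unchanged. Let $\tau$ be the dominant conjugate of $\mu-\eta$ under the Weyl group. Its diagrams consist of the $n_s$ remaining boxes. Their rows and columns have length at most $n/s\le N/\Lambda$, and their own first $s$ rows and columns contain $\Delta$ boxes.

By the theorem of Kumar and Mathieu \cite{Kum,Mat}, for every element $w$ of the Weyl group, the irreducible representation with extremal weight $\eta+w\tau$ occurs in $V_\eta\otimes V_\tau$. Thus $V_\mu\subset V_\eta\otimes V_\tau$.

\medskip\noindent\emph{Step 2: the dimension.}
The Schur module of a diagram of $\eta$ embeds in the tensor product of two Schur modules: that of its first $s$ rows, and that of its other rows, which occupy at most $s$ columns. These embed in a symmetric power and in an exterior power of $\C^{Ns}$, of degrees at most $n$. Hence $\dim V_\eta\le\binom{Ns+n}n^4\le(e(1+\Lambda^2))^{4n}$, and
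\begin{equation}\label{dimcut}
\dim V_\mu\le N^{|\tau|+o(n)} .
\end{equation}

\medskip\noindent\emph{Step 3: the interaction of the two parts.}
On $V_\eta\otimes V_\tau$, write $C_I=C_I\otimes1+1\otimes C_I+X_I$. We claim that
\begin{equation}\label{cross}
\|X_I\|\le\|\eta\|\,\|\tau\|+4N\Delta+4sn .
\end{equation}
It suffices to work on $V_\sigma\otimes V_{\sigma'}$, where $\sigma$ and $\sigma'$ are $G_I$-constituents of $V_\eta$ and $V_\tau$. Let $-\omega$ be the lowest weight of $V_{\sigma'}$, and let $\xi$ be the highest weight of a constituent of the product.

The weight $\xi$ lies in the convex hull of the Weyl orbit of $\sigma+\sigma'$. The tensor product of a highest and a lowest weight vector generates $V_\sigma\otimes V_{\sigma'}$, so $\sigma-\omega$ is a weight of $V_\xi$. The function \eqref{cas} is convex and Weyl invariant, whence
\[
\cas(\sigma-\omega)\le\cas(\xi)\le\cas(\sigma+\sigma').
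\]
Subtracting $\cas(\sigma)+\cas(\sigma')$ gives
\[
-\langle\sigma,\omega\rangle-\sum_{\alpha>0}\min\big(\langle\alpha,\sigma\rangle,\langle\alpha,\omega\rangle\big)\le X_I\le\langle\sigma,\sigma'\rangle .
\]
Both scalar products are at most $\|\eta\|\|\tau\|$, because diagrams shrink under restriction. For the same reason, the set $Y=\{i:|\sigma_i|>s\}$ has at most $2s$ elements, and
\[
\sum_i\min(s,|\omega_i|)\le\Delta,\qquad\sum_{i\in Y}|\omega_i|\le2\Delta .
\]

Each index is in the support of at most $N$ positive roots. A root whose support avoids $Y$ has $\langle\alpha,\sigma\rangle\le2s$, so it contributes at most $2\sum_{i\in{\rm supp}\,\alpha}\min(s,|\omega_i|)$. The total for these roots is at most $2N\Delta$. The other roots contribute at most
\[
N\sum_{i\in Y}|\omega_i|+2|Y|\sum_{i\notin Y}|\omega_i|\le2N\Delta+4sn .
\]
This proves \eqref{cross}.

\medskip\noindent\emph{Step 4: conclusion.}
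We have $\|\eta\|\le\|\mu\|$ and $\|\tau\|^2\le nN/\Lambda$. By \eqref{crude} and \eqref{cut}, the right-hand side of \eqref{cross} is $o(Na_\mu)$. Insert this in \eqref{A0}, drop the non-negative term $A_0\otimes1$, and apply Lemma \ref{lem:short} to $\tau$. The result is
\[
a_\mu\ge\gamma|\tau|/2-o(a_\mu).
\]
Together with \eqref{dimcut} and \eqref{crude}, this proves the lemma.
\end{proof}

\subsection{The heat trace}\label{sec:trace}

Let $\Tr_0$ denote the trace on the functions of mean zero in $L^2(\F)$. It remains to control the multiplicity spaces $V_\mu^T$. For this we use fast rotations inside the blocks.

\begin{lemma}\label{lem:trace}
Let $\eps>0$ and suppose that $R_{aa}\ge4k/\eps$ for all $a$. Then $\Tr_0e^{-2tA_0}\to0$ for $t\ge(1/\gamma+2\eps)\log N$.
\end{lemma}

\begin{proof}
Let $\mu$ be admissible and $n=|\mu|$. We first show that the restriction of $V_\mu$ to $\prod_aG_{B_a}$ has at most $C^n$ irreducible constituents, counted with multiplicity.

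There are at most $2^n$ diagrams with at most $n$ boxes. A Littlewood-Richardson coefficient $c^\xi_{\sigma\sigma'}$ is at most $2^{|\xi|}$, being at most the index of $S_{|\sigma|}\times S_{|\sigma'|}$ in $S_{|\xi|}$. The Schur modules of the diagrams of $\mu$ therefore split into at most $C^n$ products of Schur modules $\mathbb S_\sigma(\C^{m_a})$.

In the real case, the number of $SO(m_a)$-constituents of $\mathbb S_\sigma$ is at most the dimension of the invariants in $\mathbb S_\sigma\otimes\mathbb S_\sigma$. This is at most $\sum_\xi c^\xi_{\sigma\sigma}$, since a Schur module has at most one $SO(m_a)$-fixed line. In the complex case, the number of constituents of $\mathbb S_\sigma\otimes\overline{\mathbb S_{\sigma'}}$ is at most the squared norm of its character, which is $\sum_\xi(c^\xi_{\sigma\sigma'})^2$. Both bounds are exponential in $n$, as claimed.

The hypothesis gives $2\eps A_0\ge\frac{8k}N\sum_aC_{B_a}$. Consider a constituent with highest weights $(\sigma_a)$; in the complex case, only those in which each $\sigma_a$ has zero sum meet $V_\mu^T$. Its dimension is at most $N^{\sum|\sigma_a|}$. By \eqref{caslow} and $m_a\ge N/2k$, the operator $\frac{8k}N\sum_aC_{B_a}$ is at least $\sum|\sigma_a|$ on it. Hence the trace of $N^{-2\eps A_0}$ on $V_\mu^T$ is at most $C^n$.

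For large $N$, Lemma \ref{lem:dim} now yields
\[
\Tr_0e^{-2tA_0}\le\sum_\mu\dim V_\mu\;N^{-2(1/\gamma+\eps)a_\mu}\,C^{|\mu|}\le\sum_\mu C^{|\mu|}N^{-\eps a_\mu},
\]
with sums over admissible $\mu$. There are at most $4^n$ weights with $|\mu|=n$, so the last sum tends to zero by \eqref{crude}.
\end{proof}

\subsection{Upper bound on the mixing time}\label{sec:upper}

From now on we work under the assumptions of Theorem \ref{thm:cutoff}, so that $\theta\sim\beta M$. The next lemma is proved in appendix \ref{app:MP}.

\begin{lemma}\label{lem:MP}
For every $\eps\in(0,1)$ there are $k$ and $R$ with $R_{aa}\ge4k/\eps$, for which one may take $\gamma=(1-\eps)^4$, and a constant $c_0>0$, with the following property. The set $\mathcal G$ of those $\lambda$ for which
\[
r_{ij}\ge r^0_{ij}\ \text{ for all }i<j,\qquad\lambda_N\le5\theta,\qquad\sum_i{\rm sgn}\big(i-\tfrac{N+1}2\big)\lambda_i\ge c_0\theta N
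\]
satisfies $\nu(\mathcal G^c)=O(N^{-K})$ for every $K$.
\end{lemma}

Run the splitting scheme \eqref{trotter} with $m$ steps and condition on its eigenvalues. Call a step good if its eigenvalues lie in $\mathcal G$, and let $m'$ be the number of good steps. The eigenvalue chain is stationary, so Markov's inequality gives
\begin{equation}\label{good}
\mathbb P\big(m'<(1-\eps)m\big)\le\nu(\mathcal G^c)/\eps .
\end{equation}

We use the $L^2$ method of \cite{DS}, with singular values as in \cite{SZ}. The conditional transition operator of the flag is a product of contractions $e^{-tA(\lambda)/m}$, all commuting with the transitive left action of $G$. The $\chi^2$ distance of the final flag from Haar measure is therefore the squared Hilbert-Schmidt norm of this product on functions of mean zero. Apply H\"older's inequality for Schatten norms, with exponent $2m'$ on the good steps and $\infty$ on the others. Since $A(\lambda)\ge A_0$ on $\mathcal G$, the min-max principle gives
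\[
\chi^2\le\prod_{\rm good}\Big(\Tr_0e^{-2(m'/m)tA(\lambda)}\Big)^{1/m'}\le\Tr_0e^{-2(m'/m)tA_0}.
\]

Now average over the eigenvalues and let $m\to\infty$. Total variation is lower semicontinuous under weak convergence, so
\[
d_N(t)\le\nu(\mathcal G^c)/\eps+\tfrac12\big(\Tr_0e^{-2(1-\eps)tA_0}\big)^{1/2}.
\]
By Lemmas \ref{lem:trace} and \ref{lem:MP}, this tends to zero when $(1-\eps)t\ge((1-\eps)^{-4}+2\eps)\log N$. As $\eps$ is arbitrary, the upper bound of Theorem \ref{thm:cutoff} follows.

\subsection{Lower bound on the mixing time}

We use an eigenfunction as a test statistic, as in \cite{Wil}. Take $U_0={\bf I}$, $\HH={\rm Diag}({\rm sgn}(i-\frac{N+1}2))$ and $F=\Tr(\HH\W)$. Then $\mathcal LF=-F$ and $\pi(F)=0$. Since $F\ge0$ at time zero, Lemma \ref{lem:MP} gives
\begin{equation}\label{mean}
\pi_t(F)\ge\tfrac12c_0\,\theta Ne^{-t}.
\end{equation}
From $\mathcal L(F^2)=-2F^2+2\Gamma(F)$ we get
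\begin{equation}\label{var}
\Var_{\pi_t}(F)=e^{-2t}\Var_{\pi_0}(F)+2\int_0^te^{-2(t-s)}\pi_s(\Gamma(F))\,ds .
\end{equation}
Here $\Var_{\pi_0}(F)\le2N\theta$, because $\gamma_0=1$. Moreover,
\[
\Gamma(F)\le2p\Tr\W+2\lambda_NQ,\qquad Q(U)=\sum_i(u_i^\dagger\HH u_i)^2\le N .
\]
The first term has mean $2pN\theta\le2\theta^2$. The bound $Q\le N$ is too weak when $p$ is small, so we estimate the decay of $Q$.

Write $Q(U)=\langle U\cdot v,\HH\otimes\HH\rangle$, where $v=\sum_ie_{ii}\otimes e_{ii}$ and $G$ acts by conjugation on both factors. We have $\|v\|=\sqrt N$ and $\|\HH\otimes\HH\|\le N$. For large $N$, only weights with $|\mu|\in\{0,2,4\}$ occur. The vector $v$ is fixed by the signed permutation matrices in $G$, and these fix no non-zero traceless matrix. So $v$ has no component with $|\mu|=2$. The trivial component contributes $\int Q\,dU\le2$. On the components with $|\mu|=4$, Lemma \ref{lem:short} gives $A_0\ge2\gamma-o(1)$.

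Choose $\eps$ with $2(1-\eps)^5>7/4$. Conditioning as in subsection \ref{sec:upper} and using \eqref{good}, we obtain, uniformly in $s\ge0$,
\[
\pi_s(Q)\le2+N^{3/2}e^{-7s/4}+N\nu(\mathcal G^c)/\eps .
\]
The contribution of $\mathcal G^c$ to $\pi_s(\lambda_NQ)$ is $o(1)$, by the Cauchy-Schwarz inequality and $\lambda_N\le\Tr\W$. Hence \eqref{var} gives
\[
\Var_{\pi_t}(F)=O\big(\theta^2+\theta N^{3/2}e^{-7t/4}\big).
\]
Likewise $\Var_\pi(F)=\pi(\Gamma(F))=O(\theta^2)$. Comparing with \eqref{mean},
\[
\frac{\Var_{\pi_t}(F)+\Var_\pi(F)}{\pi_t(F)^2}=O\Big(\frac{e^{2t}}{N^2}+\frac{e^{t/4}}{\theta\sqrt N}\Big).
\]
This tends to zero when $\log N-t\to\infty$. Chebyshev's inequality, applied to the event $\{F>\pi_t(F)/2\}$, then gives $d_N(t)\to1$. The proof of Theorem \ref{thm:cutoff} is complete.\qed

\section{Conclusions}\label{sec:concl}

Freezing the eigenvectors for most of the time does not slow down the averaged $\beta$-Wishart diffusion. Its relaxation time is $1$ for all $p>0$, and the affine functions of the matrix are the only slowest modes. When the eigenvalues start at equilibrium, $N/M\to q\in(0,1]$ and $\beta N/\log N\to\infty$, the eigenvectors become Haar distributed abruptly at time $\log N$, as they do at $p=1$.

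We have not determined the total variation mixing time in the crossover regime $\beta=2c/M$. There the limiting density has unbounded support, and Lemma \ref{lem:MP} is no longer available. The motion of the eigenvalues, which is exploited in section \ref{sec:gap} but not in section \ref{sec:cutoff}, would presumably have to be used in all representations at once. The width of the cutoff window also remains open.

\appendix

\section{Polynomials lie in the domain of the generator}\label{app:green}

Let $F$ be a polynomial in the entries of $\W$. It is a polynomial in $\lambda$ with values in a finite sum $\mathcal H$ of spaces $\mathcal H_\mu$, and $\E(F)<\infty$. In matrix coordinates the coefficients of $\mathcal L$ grow at most linearly, so $\mathcal LF\in L^2(\pi)$. We must show that $\E(F,F')=-\langle\mathcal LF,F'\rangle$ for every $\mathcal H$-valued $F'$ in the domain of $\E$.

The truncations $F'\min(1,K/\|F'\|_{\mathcal H})$ converge to $F'$ in the form norm as $K\to\infty$. We may therefore assume that $F'$ is bounded. Let $\vartheta$ be a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put
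\[
\vartheta_\eps(\lambda)=\vartheta(\lambda_1/\eps)\,\big(1-\vartheta(\eps\lambda_N)\big)\prod_j\vartheta\big((\lambda_{j+1}-\lambda_j)/\eps\big).
\]
The identity holds for $\vartheta_\eps F'$, which has compact support in $\Omega$. As $\eps\to0$, the only term that needs attention is $2\int\sum_i\lambda_i\,\partial_i\vartheta_\eps\,\langle\partial_iF,F'\rangle\,d\nu$. Its integrand tends to zero pointwise. It is bounded, uniformly in $\eps$, by a polynomial times
\[
1+\sum_j\frac{\lambda_{j+1}+\lambda_j}{\lambda_{j+1}-\lambda_j}.
\]
This bound is $\nu$-integrable because $\beta>0$, and dominated convergence concludes.

\section{Proof of Lemma \ref{lem:MP}}\label{app:MP}

Let $\rho$ be the Mar\v cenko-Pastur law of mean $1$, supported on $[(1-\sqrt q)^2,(1+\sqrt q)^2]$. Let $x(\cdot)$ be its quantile function on $[0,1]$.

\medskip\noindent\emph{Location of the eigenvalues.}
By \cite{DE}, the $\sqrt{\lambda_i}$ are the singular values of a bidiagonal matrix with independent entries $\chi_{\theta-\beta(i-1)}$ and $\chi_{\beta(N-i)}$. The variables $\chi_m-\sqrt m$ have Gaussian tails, uniformly in $m>0$. Divide the matrix by $\sqrt{\beta M}$ and fix $\eps'>0$. Outside an event of probability $O(Ne^{-c'\beta M})$, with $c'=c'(\eps')>0$, it is within $\eps'$ in operator norm of the deterministic bidiagonal matrix with entries $\sqrt{(M-i+1)/M}$ and $\sqrt{(N-i)/M}$.

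The latter matrix does not depend on $\beta$. For $\beta=1$, the Mar\v cenko-Pastur theorem and the convergence of the extreme eigenvalues \cite{BS} identify its squared singular values as $x(i/N)+o(1)$, uniformly in $i$. Since $\beta M/\log N\to\infty$, for all $\eps'>0$ and $K$ we get
\begin{equation}\label{rigid}
\nu\Big(\max_i\big|\lambda_i/(\beta M)-x(i/N)\big|>\eps'\Big)=O(N^{-K}).
\end{equation}

Put $J_a=x([\frac{a-1}k,\frac ak])$ and
\[
R_{ab}=(1-\eps)\,q\inf_{J_a\times J_b}\varphi .
\]
We have $r_{ij}=\frac1M\varphi(\frac{\lambda_i}{\beta M},\frac{\lambda_j}{\beta M})$, and $1/\varphi$ extends continuously to $[0,\infty)^2$. For each fixed $k$, \eqref{rigid} therefore gives the required bound on $\nu(\mathcal G^c)$.

In the variable $\sqrt x$, the density of $\rho$ vanishes at most like a square root at the edges. So each $J_a$ has length $O(k^{-2/3})$ in this variable. Since $\varphi(x,y)\ge\frac12(\sqrt x-\sqrt y)^{-2}$, we obtain $R_{aa}\ge4k/\eps$ for $k$ large.

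\medskip\noindent\emph{The gap.}
Write $x=1+q+\sqrt q\,u$ and $y=1+q+\sqrt q\,v$. The orthonormal polynomials of $\rho$ are $\ell_m(x)=\mathsf U_m(u/2)+\sqrt q\,\mathsf U_{m-1}(u/2)$, where $\mathsf U_m$ is the Chebyshev polynomial of the second kind and $\mathsf U_{-1}=0$. For $0<z<1$, summing geometric series gives the Mehler kernel
\[
\Phi_z(x,y):=\frac1{1-z}\sum_{m\ge0}z^m\ell_m(x)\ell_m(y)=\frac{z(x+y)+(1-z)(1-qz)}{z^2(x-y)^2/q+(1-z)^2\big((1+z)^2-zuv\big)} .
\]
It is positive and continuous on the square of the support. The form $\frac12\iint\Phi_z\,(f(x)-f(y))^2d\rho\,d\rho$ has eigenvalues $(1-z^m)/(1-z)$, so its gap is $1$.

For $z$ close to $1$, we have $(1-\eps)\Phi_z\le q\varphi$ everywhere. If $q<1$, or if $x+y\ge1$, this follows by dropping the second term of the denominator, as $x+y$ is then bounded below. If $q=1$ and $x+y\le1$, then $(1+z)^2-zuv\ge z(x+y)\ge z/\varphi$, and so $\Phi_z\le\varphi/z$.

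Fix such a $z$. By uniform continuity, $R_{ab}\ge(1-\eps)^3\Phi_z$ on $J_a\times J_b$ for $k$ large. The chain on $k$ states with rates $R_{ab}/k$ thus has gap at least $(1-\eps)^3$. As $N\to\infty$, the walk with rates $r^0_{ij}$, restricted to functions constant on blocks, converges to this chain. Its other eigenvalues are the $D_a\ge R_{aa}/2k\ge1$. Its gap is therefore at least $(1-\eps)^4$ for large $N$.\qed

\end{document}
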